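\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{\bf\Large $\ell_{1\text{-}2}$ Regularization for Sparse Optimization:\\
A Short Proof of Consistency with Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
The $\ell_{1\text{-}2}$ penalty is a widely used nonconvex tool for recovering an $s$-sparse vector from linear measurements. Hu, Wang and Yang proved an oracle inequality and a recovery bound for the corresponding regularization problem under a restricted eigenvalue condition. We give a short, self-contained proof of their theorem. It rests on one observation: the number $\sqrt{s-1}$ is a Lipschitz constant of the penalty on $\R^s$, and the penalty dominates the same multiple of the best $s$-term approximation error. The proof needs no block decomposition and no case analysis, and it covers every $s\ge1$. It also replaces the constants in both bounds by the best possible ones. On the algorithmic side, we derive the convergence theorems for their two iterative thresholding algorithms from a common one-step estimate, with two necessary corrections to the hypotheses of the first.

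\medskip
\noindent{\bf Key words:}\quad Sparse optimization, $\ell_{1\text{-}2}$ regularization, restricted eigenvalue condition, oracle inequality, recovery bound, iterative thresholding.

\section{Introduction}

A basic task in sparse optimization is to recover a vector $\bar x\in\R^n$ with $s\ge1$ nonzero components from the data
\begin{equation}\label{eq-LS}
b=A\bar x+\varepsilon,
\end{equation}
where $A\in\R^{m\times n}$ is given and $\varepsilon\in\R^m$ is noise. Yin, Lou, He and Xin \cite{YLHX} approached this task through the $\ell_{1\text{-}2}$ regularization problem
\begin{equation}\label{eq-L12}
\min_{x\in\R^n}\ h(x):=\frac12\|Ax-b\|_2^2+\lambda P(x),
\qquad P(x):=\|x\|_1-\|x\|_2,
\end{equation}
with a parameter $\lambda>0$. For constrained versions of \eqref{eq-L12}, recovery guarantees under the restricted isometry property (RIP) can be found in \cite{GL,YLHX}. Lou and Yan \cite{LY} computed the proximal mapping of $P$. Wu, Dong and Yin \cite{WDY} recently combined it with a least-squares step, and proved convergence to a critical point together with a local oracle property.

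The consistency theorem for \eqref{eq-L12} is due to Hu, Wang and Yang \cite[Theorem 2.1]{HWY}. It follows the pattern set by Bickel, Ritov and Tsybakov \cite{BRT} for the Lasso and by Hu et al.\ \cite{HLMQY} for $\ell_{p,q}$ penalties. Suppose that $\varepsilon=0$ and that a restricted eigenvalue $\phi(s,s)$ of $A$ is positive (see Definition \ref{def-REC}). The theorem asserts that every $x^*$ with $h(x^*)\le h(\bar x)$ satisfies
\begin{gather}
\frac12\|Ax^*-b\|_2^2+\lambda P(x^*_{\cS^c})\le\frac{2\lambda^2(\sqrt s+1)^2}{\phi^2(s,s)},\label{eq-old-OI}\\
\|x^*-\bar x\|_2^2\le\left(4+\max\left\{\frac{\sqrt s+1}{\sqrt s},\frac4{\sqrt s-2}\right\}^2\right)\frac{\lambda^2(\sqrt s+1)^2}{\phi^4(s,s)},\label{eq-old-RB}
\end{gather}
where $\cS$ is the support of $\bar x$. The proof in \cite{HWY} is the only one we know. It bounds in turn the residual, the leading part of the error, the penalty off the support, and the tail of the error. The last step uses a block decomposition lemma from \cite{HLMQY} and splits into two cases. One of them divides by $\sqrt s-2$, so the argument gives \eqref{eq-old-RB} only for $s\ge5$.

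Our main purpose is to prove this theorem more simply. Let $\alpha$ and $\beta$ be the norms of the leading part and of the tail of the error. We keep $P$ in one piece instead of estimating its two norms separately. The penalty can then drop by at most $\sqrt{s-1}\,\alpha$ on the support, and it is at least $\sqrt{s-1}\,\beta$ off the support; see Lemma \ref{lem-P}. Since the two constants agree, the four estimates above are replaced by the single inequality
\[
\tfrac12\phi^2(s,s)\,\alpha^2\le\lambda\sqrt{s-1}\,(\alpha-\beta),
\]
and multiplying it by $\alpha+\beta$ finishes the proof. The resulting bounds are stronger than \eqref{eq-old-OI} and \eqref{eq-old-RB}, and they are sharp for every $s$; see Theorem \ref{thm-main} and Remark \ref{rem-sharp}.

The paper \cite{HWY} also contains convergence theorems for an iterative thresholding algorithm with truncation (ITAT) and for one with continuation (ITAC). We include short, self-contained proofs of these as well; see Theorems \ref{thm-ITAT} and \ref{thm-ITAC}. Here our contribution is more modest. The inductions are those of \cite{HWY}, which builds on \cite{HHY,JJL}. We run both from one estimate, and we prove the required bound on truncation directly. The ITAT theorem is false as printed in \cite{HWY}, so we prove it with corrected hypotheses; see Remark \ref{rem-ITAT}.

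Section 2 proves the consistency theorem. Section 3, which is independent of it, treats the two algorithms.

Throughout, $\cS:=\supp(\bar x)$ and $s:=|\cS|\ge1$. For $\cI\subseteq\{1,\dots,n\}$, the vector $x_\cI$ agrees with $x$ on $\cI$ and vanishes on the complement $\cI^c$. The truncation $\mathbb H_s(x)$ keeps $s$ components of $x$ of largest magnitude and sets the others to zero. Ties may be broken in any way. We write $\mathbf 1$ for the all-ones vector, $e_1$ for the first coordinate vector and $I$ for the identity matrix. From $\|x\|_2^2\le\|x\|_1\|x\|_\infty$ and the arithmetic--geometric mean inequality, we have
\begin{equation}\label{eq-norm}
2\sqrt t\,\|x\|_2\le\|x\|_1+t\|x\|_\infty\quad\mbox{for all } t\ge0.
\end{equation}

\section{Consistency theory}

As in \cite[Section 2]{HWY}, the data in this section are noiseless, that is, $b=A\bar x$.

\subsection{Regularity condition and the penalty}

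Let $\cI(x;t)$ consist of the indices of the $t$ components of $x$ of largest magnitude in $\cI^c$ (all of $\cI^c$ if $|\cI^c|<t$).

\begin{definition}[{\cite[Definition 2.1]{HWY}}]\label{def-REC}
The restricted eigenvalue condition $\ell_{1\text{-}2}$-${\rm REC}(s,t)$ holds for $A$ if
\[
\phi(s,t):=\inf\left\{\frac{\|Ax\|_2}{\|x_{\cI\cup\cI(x;t)}\|_2}:\ x\ne0,\ |\cI|\le s,\ \|x_{\cI^c}\|_1\le\|x_\cI\|_1+\|x\|_2\right\}>0.
\]
\end{definition}

We need two properties of the penalty, and they carry the same constant.

\begin{lemma}\label{lem-P}
\begin{enumerate}[{\rm (i)}]
\item $P(x)-P(y)\le\sqrt{s-1}\,\|x-y\|_2$ for all $x,y\in\R^s$.
\item $P(x)\ge\sqrt{s-1}\,\|x-\mathbb H_s(x)\|_2$ for all $x\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking absolute values of the components preserves $P$ and does not increase $\|x-y\|_2$, so we may assume $x,y\ge0$. Write $y=\|y\|_2\,g$ with $g\ge0$ and $\|g\|_2=1$. Since $\|x\|_2\ge\langle g,x\rangle$ and $\|g\|_1\ge1$,
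\[
P(x)-P(y)\le\langle\mathbf 1-g,\,x-y\rangle
\quad\mbox{and}\quad
\|\mathbf 1-g\|_2^2=s-2\|g\|_1+1\le s-1.
\]
The Cauchy--Schwarz inequality gives (i).

(ii) Put $z:=x-\mathbb H_s(x)$. Each of the $s$ largest components of $x$ has magnitude at least $\|z\|_\infty$. Using \eqref{eq-norm} first with $t=1$ and then with $t=s-1$, we get
\[
2P(x)\ge\|x\|_1-\|x\|_\infty\ge\|z\|_1+(s-1)\|z\|_\infty\ge2\sqrt{s-1}\,\|z\|_2.\qedhere
\]
\end{proof}

\subsection{Oracle property and recovery bound}

The main theorem applies to the whole level set of $h$ at $\bar x$, and hence to every global minimizer of \eqref{eq-L12}.

\begin{theorem}\label{thm-main}
Suppose that $b=A\bar x$, that the $\ell_{1\text{-}2}$-${\rm REC}(s,s)$ holds for $A$, and that $h(x^*)\le h(\bar x)$. Then $x^*$ satisfies
\begin{enumerate}[{\rm (i)}]
\item the oracle inequality
\begin{equation}\label{eq-OI}
\frac12\|Ax^*-b\|_2^2+\lambda P(x^*_{\cS^c})\le\frac{2\lambda^2(s-1)}{\phi^2(s,s)};
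\end{equation}
\item the recovery bound
\begin{equation}\label{eq-RB}
\|x^*-\bar x\|_2^2\le\frac{4\lambda^2(s-1)}{\phi^4(s,s)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\phi:=\phi(s,s)$, $r:=x^*-\bar x$, $\cJ:=\cS\cup\cS(r;s)$, $\alpha:=\|r_\cJ\|_2$ and $\beta:=\|r_{\cJ^c}\|_2$. We may assume $r\ne0$, so that $\alpha>0$. Note that $r_{\cS^c}=x^*_{\cS^c}$.

The triangle inequality for $\|\cdot\|_2$ gives $P(x^*)\ge P(x^*_\cS)+P(r_{\cS^c})$. Hence, by $h(x^*)\le h(\bar x)=\lambda P(\bar x)$ and Lemma \ref{lem-P}(i),
\begin{equation}\label{eq-basic}
\frac12\|Ar\|_2^2+\lambda P(r_{\cS^c})\le\lambda\bigl(P(\bar x)-P(x^*_\cS)\bigr)\le\lambda\sqrt{s-1}\,\alpha.
\end{equation}
The hypothesis also gives $P(x^*)\le P(\bar x)$, so
\[
\|r_{\cS^c}\|_1-\|r_\cS\|_1\le\|x^*\|_1-\|\bar x\|_1\le\|x^*\|_2-\|\bar x\|_2\le\|r\|_2.
\]
Thus $\|Ar\|_2\ge\phi\alpha$ by Definition \ref{def-REC}, while $P(r_{\cS^c})\ge\sqrt{s-1}\,\beta$ by Lemma \ref{lem-P}(ii). Substituting both into \eqref{eq-basic} yields
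\[
\frac12\phi^2\alpha^2\le\lambda\sqrt{s-1}\,(\alpha-\beta).
\]
Multiply by $\alpha+\beta$, use $\alpha^2-\beta^2\le\alpha^2$, and cancel $\alpha^2$ to obtain
\[
\alpha+\beta\le\frac{2\lambda\sqrt{s-1}}{\phi^2}.
\]
This proves \eqref{eq-RB}, because $\|r\|_2\le\alpha+\beta$. Inserting the same bound for $\alpha$ in \eqref{eq-basic} proves \eqref{eq-OI}.
\end{proof}

\begin{remark}
(i) Since $s-1<(\sqrt s+1)^2$, Theorem \ref{thm-main} implies \eqref{eq-old-OI} and \eqref{eq-old-RB}. It also covers $s=4$, where \eqref{eq-old-RB} is undefined, and it gives exact recovery for $s=1$. The level set in \cite{HWY} is written without the factor $\frac12$ in $h$. That set is contained in ours, so both readings are covered.

(ii) The superadditivity of $P$ and the cone inequality for $r$ are standard; see \cite{YLHX} and \cite[Lemmas 1 and 2]{GL}. Both are used in \cite{HWY}. The techniques behind Lemma \ref{lem-P} are also familiar. Part (i) linearizes the $\ell_2$ norm, as the difference of convex functions algorithm in \cite{YLHX} does. Part (ii) adapts to $P$ the estimate $\|x\|_1\ge2\sqrt s\,\|x-\mathbb H_s(x)\|_2$; see \cite[Theorem 2.5]{FR} and the proof of \cite[Lemma 3]{GL}. What we add is the common constant $\sqrt{s-1}$ and its use to bound $\alpha$ and $\beta$ together.
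\end{remark}

\begin{remark}\label{rem-sharp}
Neither constant in Theorem \ref{thm-main} can be lowered, for any $s\ge2$. Take $A=I$, so that $\phi(s,s)=1$. For $0<c<2\lambda$, let
\[
\bar x:=(N,\underbrace{c,\dots,c}_{s-1},0,\dots,0)\quad\mbox{and}\quad x^*:=Ne_1.
\]
Then $h(x^*)=\frac12(s-1)c^2$, whereas $h(\bar x)\to\lambda(s-1)c$ as $N\to\infty$. Hence $h(x^*)\le h(\bar x)$ for large $N$. The left-hand sides of \eqref{eq-OI} and \eqref{eq-RB} equal $\frac12(s-1)c^2$ and $(s-1)c^2$, which tend to the right-hand sides as $c\to2\lambda$. This shows sharpness on the level set. It does not rule out smaller constants for global minimizers.
\end{remark}

\section{Iterative thresholding algorithms}

We now allow noise in \eqref{eq-LS}. The restricted isometry constant $\delta_q$ of \cite{CT} is the least number such that $\bigl|\|Ax\|_2^2-\|x\|_2^2\bigr|\le\delta_q\|x\|_2^2$ for all $q$-sparse $x$. Equivalently, it is the largest spectral norm of a principal submatrix of $I-A^\top A$ of order at most $q$.

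\subsection{$\ell_{1\text{-}2}$ thresholding operator}

Given $y\in\R^n$, put $w_i:=\sign(y_i)\max\{|y_i|-\lambda,0\}$. The thresholding operator of \cite{HWY}, which comes from the proximal formula in \cite{LY}, is
\[
\mathbb T_\lambda(y):=\left(1+\frac{\lambda}{\|w\|_2}\right)w,
\]
read as $0$ when $w=0$. If $|y_i|>\lambda$, its $i$-th component is $y_i-\lambda\sign(y_i)(1-|w_i|/\|w\|_2)$. Therefore
\begin{equation}\label{eq-T}
(\mathbb T_\lambda(y))_i=0\ \mbox{ if } |y_i|\le\lambda,
\qquad\mbox{and}\qquad
\|\mathbb T_\lambda(y)-y\|_\infty\le\lambda.
\end{equation}
The matrix $A$ enters both convergence proofs only through the following form of a standard RIP estimate (cf.\ \cite[Lemmas 6.16 and 6.20]{FR}).

\begin{lemma}\label{lem-step}
Let $x\in\R^n$, $v>0$, $r:=x-\bar x$ and $y:=x-vA^\top(Ax-b)$. If $|\cI|\le p$ and $|\cI\cup\supp(r)|\le q$, then
\[
\|(y-\bar x)_\cI\|_2\le|1-v|\,\|r_\cI\|_2+v\delta_q\|r\|_2+v\sqrt{1+\delta_p}\,\|\varepsilon\|_2.
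\]
\end{lemma}

\begin{proof}
Restrict the identity $y-\bar x=(1-v)r+v(I-A^\top A)r+vA^\top\varepsilon$ to $\cI$. The second term involves only the principal submatrix of $I-A^\top A$ on $\cI\cup\supp(r)$, whose norm is at most $\delta_q$. The third involves only the columns of $A$ indexed by $\cI$, which form a matrix of norm at most $\sqrt{1+\delta_p}$.
\end{proof}

For either algorithm below, we write $r^k:=x^k-\bar x$ and $y^k:=x^k-vA^\top(Ax^k-b)$.

\subsection{Iterative thresholding with truncation}

\begin{algorithm}[ITAT \cite{HWY}]\label{alg-ITAT}
Given $\lambda,v>0$ and $x^0\in\R^n$, set $x^{k+1}:=\mathbb H_s(\mathbb T_{v\lambda}(y^k))$ for $k\ge0$.
\end{algorithm}

Let $\tau:=\frac{\sqrt5+1}2$. This is the spectral norm of the symmetric matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so
\begin{equation}\label{eq-golden}
(\alpha+\beta)^2+\alpha^2\le\tau^2(\alpha^2+\beta^2)\quad\mbox{for all }\alpha,\beta\in\R.
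\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{HWY}, corrected}]\label{thm-ITAT}
Suppose that $\delta_{3s}<\frac{\sqrt5-1}2$, that $x^0$ is $s$-sparse, and that
\begin{equation}\label{eq-v}
\frac{3-\sqrt5}{2(1-\delta_{3s})}<v<\frac{\sqrt5+1}{2(1+\delta_{3s})}.
\end{equation}
Then $\rho:=\tau(|1-v|+v\delta_{3s})<1$, and the iterates of Algorithm \ref{alg-ITAT} satisfy
\begin{equation}\label{eq-ITAT}
\|x^k-\bar x\|_2\le\rho^k\|x^0-\bar x\|_2+\frac{\tau v}{1-\rho}\left(\sqrt{1+\delta_{2s}}\,\|\varepsilon\|_2+\sqrt{2s}\,\lambda\right).
\end{equation}
\end{theorem}

\begin{proof}
As $\rho=\tau\max\{1-v(1-\delta_{3s}),\,v(1+\delta_{3s})-1\}$, condition \eqref{eq-v} is equivalent to $\rho<1$.

Let $z:=\mathbb T_{v\lambda}(y^k)$, let $\cU$ be the set of $s$ indices that $\mathbb H_s$ keeps in $z$, and put $\cI:=\cS\cup\cU$, $\alpha:=\|(z-\bar x)_\cU\|_2$ and $\beta:=\|(z-\bar x)_{\cS\setminus\cU}\|_2$. Since $|\cS\setminus\cU|=|\cU\setminus\cS|$, the choice of $\cU$ gives $\|z_{\cS\setminus\cU}\|_2\le\|z_{\cU\setminus\cS}\|_2\le\alpha$. Hence $\|\bar x_{\cS\setminus\cU}\|_2\le\alpha+\beta$, and \eqref{eq-golden} yields
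\begin{equation}\label{eq-trunc}
\|r^{k+1}\|_2^2=\|\bar x_{\cS\setminus\cU}\|_2^2+\alpha^2\le\tau^2\|(z-\bar x)_\cI\|_2^2.
\end{equation}
By \eqref{eq-T}, $\|(z-y^k)_\cI\|_2\le\sqrt{2s}\,v\lambda$. Since $x^k$ is $s$-sparse, Lemma \ref{lem-step} applies with $p=2s$ and $q=3s$, and so
\[
\|r^{k+1}\|_2\le\rho\|r^k\|_2+\tau v\left(\sqrt{1+\delta_{2s}}\,\|\varepsilon\|_2+\sqrt{2s}\,\lambda\right).
\]
Iterating this inequality gives \eqref{eq-ITAT}.
\end{proof}

The truncation bound \eqref{eq-trunc} is due to Shen and Li \cite{SL} and, in this localized form, to Zhao and Luo \cite[Lemma 2.2]{ZL}. Our derivation shortens the one in \cite{ZL} by using \eqref{eq-golden} and Foucart's comparison of the components on $\cS\setminus\cU$ and $\cU\setminus\cS$ \cite{F}.

\begin{remark}\label{rem-ITAT}
The statement in \cite{HWY} differs from Theorem \ref{thm-ITAT} in two respects, and both changes are needed.

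(i) Its upper bound on $v$ has $1-\delta_{3s}$ in place of $1+\delta_{3s}$. This admits $v=2$ for $A=\sqrt{3/2}\,I$, where $\delta_{3s}=\frac12$. With $\varepsilon=0$, $\bar x=e_1$, $x^0=2e_1$ and $\lambda<\frac12$, the iterates are $x^k=(1+(-2)^k)e_1$, which diverge. The range \eqref{eq-v} contains every stepsize for which the asserted inequality $\rho<1$ is true.

(ii) It allows any $x^0$. Let $n=100$ and $A=I-\frac1n\mathbf 1\mathbf 1^\top$, so that $\delta_3=0.03$. Take $\varepsilon=0$, $v=1$, $\bar x=e_1$ and $x^0=\bar x+c\mathbf 1$ with $c>0$. Then $y^0=x^0$, so $\|r^1\|_2\ge c-\lambda$ by \eqref{eq-T}, whereas $\rho\|r^0\|_2=0.3\,\tau c<c/2$. Thus \eqref{eq-ITAT} fails at $k=1$ for large $c$. Convergence from an arbitrary $x^0$ is unaffected, because Theorem \ref{thm-ITAT} applies from the $s$-sparse point $x^1$ onward.
\end{remark}

\subsection{Iterative thresholding with continuation}

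\begin{algorithm}[ITAC \cite{HWY}]\label{alg-ITAC}
Given $\lambda_0,\lambda,v>0$ and $\gamma\in(0,1)$, put $x^0:=0$ and $\lambda_k:=\gamma^k\lambda_0$. While $\lambda_k\ge\lambda$, set $x^{k+1}:=\mathbb T_{v\lambda_k}(y^k)$. Return $x^*:=x^k$ for the first $k$ with $\lambda_k<\lambda$.
\end{algorithm}

The conditions $\varepsilon\ne0$ and $\delta_{s+1}>0$ below are implicit in \cite{HWY}. They make $\lambda$ positive and the error bound meaningful.

\begin{theorem}[{\cite[Theorem 3.2]{HWY}}]\label{thm-ITAC}
Suppose that $\varepsilon\ne0$, $\delta_{s+1}>0$, $0<\eta<1-(\sqrt s+1)\delta_{s+1}$ and $0<v\le1$, and choose
\[
\lambda_0\ge\frac{\|\bar x\|_2}{\sqrt s+1},\qquad
\lambda:=\frac{\sqrt{1+\delta_s}}{\eta}\|\varepsilon\|_2,\qquad
1-v+\frac{(\sqrt s+1)v\delta_{s+1}}{1-\eta}\le\gamma<1.
\]
Then the output of Algorithm \ref{alg-ITAC} satisfies
\[
\supp(x^*)\subseteq\cS\quad\mbox{and}\quad
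\|x^*-\bar x\|_2\le\frac{(1-\eta)\sqrt{1+\delta_s}}{\eta\,\delta_{s+1}}\|\varepsilon\|_2.
\]
\end{theorem}

\begin{proof}
Since $\lambda_k<\lambda$ at termination, it suffices to show that every iterate satisfies
\begin{equation}\label{eq-ind}
\supp(x^k)\subseteq\cS\quad\mbox{and}\quad\delta_{s+1}\|r^k\|_2\le(1-\eta)\lambda_k.
\end{equation}
For $k=0$ this follows from $\delta_{s+1}\|\bar x\|_2\le(\sqrt s+1)\delta_{s+1}\lambda_0\le(1-\eta)\lambda_0$. Assume that \eqref{eq-ind} holds and $\lambda_k\ge\lambda$. Then $\sqrt{1+\delta_s}\,\|\varepsilon\|_2\le\eta\lambda_k$, so Lemma \ref{lem-step} with $p=s$ and $q=s+1$ gives
\[
\|(y^k-\bar x)_\cI\|_2\le(1-v)\|r^k_\cI\|_2+v\lambda_k
\quad\mbox{if $\cI=\cS$ or $|\cI|=1$.}
\]
For $\cI=\{i\}$ with $i\notin\cS$, this reads $|y^k_i|\le v\lambda_k$. Hence $\supp(x^{k+1})\subseteq\cS$ by \eqref{eq-T}. Taking $\cI=\cS$ and using \eqref{eq-T} again, we get
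\[
\|r^{k+1}\|_2\le(1-v)\|r^k\|_2+(\sqrt s+1)v\lambda_k.
\]
By \eqref{eq-ind} and the choice of $\gamma$, it follows that $\delta_{s+1}\|r^{k+1}\|_2\le(1-\eta)\gamma\lambda_k$. This is \eqref{eq-ind} for $k+1$.
\end{proof}

\end{document}
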